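\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[New limit laws for mixing linear processes]{New limiting spectral distributions for linear processes driven by mixing white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let the rows of a $p\times n$ matrix $\X$ be independent copies of a stationary process, and let $n/p\to y\in(0,\infty)$. For linear processes with i.\,i.\,d.\ innovations, and more generally for regular processes, the limiting spectral distribution of $p^{-1}\X\X^T$ is known to be a function of $y$ and the spectral density $f$. We show that among processes that are mixing in the sense of ergodic theory this law is one of a continuum. For each $s\in(0,1)$ we construct a mixing white noise of finite variance such that, for every square-summable filter and every $y$, the empirical spectral distribution converges almost surely along the full sequence of sample sizes. For bounded $f\neq0$ we compute all moments of the limit and find that it differs from the classical law. If $f$ is also continuous, the limit has unbounded support.
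\end{abstract}

\maketitle

\section{Introduction and main result}

Consider a centred stationary process $(X_t)_{t\in\Z}$ with finite variance, and a $p\times n$ data matrix $\X$ whose rows are independent copies of $(X_1,\dots,X_n)$. Throughout, $p=p_n$ satisfies
\begin{equation}\label{npy}
n/p\to y\in(0,\infty).
\end{equation}
The empirical spectral distribution (ESD) of the sample covariance matrix $p^{-1}\X\X^*$ puts mass $1/p$ on each eigenvalue. Its almost sure weak limit, if there is one, is the limiting spectral distribution (LSD). We write $\T=\R/\Z$ and $e(x)=\exp(2\pi\mathrm{i}x)$, and normalize the spectral density $f$ by $\gamma(h)=\EE X_{t+h}\overline{X_t}=\int_\T f(x)e(-hx)\dd x$.

The case of i.\,i.\,d.\ entries goes back to Marchenko and Pastur \cite{MP}. Pfaffel and Schlemm \cite{PS} treated short-memory linear processes with independent innovations; see also \cite{BZ,Yao}. Their limit, which we call the \emph{classical law} $\hat F$, has the Stieltjes transform $m$ determined by
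\begin{equation}\label{classical}
\frac1{m(z)}=-z+y\int_\T\frac{f(x)}{1+f(x)m(z)}\dd x .
\end{equation}
Its support is bounded when $f$ is. Later work removed linearity \cite{BM}, and then all rates of decay. Merlev\`ede and Peligrad \cite{MPe} obtained \eqref{classical} for every real process that is \emph{regular}, meaning that the conditional expectations of $X_0$ and $X_0X_h$ given the remote past are constant. Yaskov \cite{Yas} showed that weak concentration of quadratic forms in the rows suffices for the Gaussian limit. These results suggest that the LSD of a time series whose dependence fades with time can only be the one dictated by its spectral density.

Some fading is needed. If $\theta,\beta$ are independent and uniform on $\T$ and $\alpha$ is irrational, then $e(\theta+t\beta+t^2\alpha)$ is an ergodic white noise. Its sample covariance matrix has the spectrum of a random Vandermonde Gram matrix, whose limit was found by Ryan and Debbah \cite{RD} and is not $\hat F$. (If $\alpha$ varies suitably with the row, $\hat F$ reappears \cite{ALY}.) But this process is not even weakly mixing. The standard qualitative form of fading dependence is \emph{mixing} in the sense of ergodic theory: $\mathbb P(A\cap S^{-h}B)\to\mathbb P(A)\mathbb P(B)$ as $h\to\infty$, for all events $A,B$, where $S$ is the shift.

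We show that mixing processes with the same spectral density can have a continuum of different LSDs. The new laws are limits along the full sequence of sample sizes, and one noise serves for all filters and all $y$. To our knowledge no mixing process was known whose LSD exists and is not $\hat F$. By a \emph{white noise} we mean a strictly stationary, centred, uncorrelated sequence of unit variance.

\begin{theorem}\label{main}
For every $s\in(0,1)$ there is a real mixing white noise $(Z_t)$ with the following property. Let $(c_j)_{j\in\Z}$ be real and square-summable, let $X_t=\sum_jc_jZ_{t-j}$, so that $f=|\sum_jc_je(j\,\cdot)|^2$, and assume \eqref{npy}.
\begin{enumerate}[i)]
\item The ESD of $p^{-1}\X\X^T$ converges almost surely to a non-random law $\hat F_s$ that depends only on $s$, $y$ and $f$.
\item If $f$ is bounded, then $\hat F_s$ and $\hat F$ have the same first three moments, and
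\begin{equation}\label{fourth}
\int\lambda^4\dd\hat F_s-\int\lambda^4\dd\hat F=\frac{s(1-s)y^3}{4}\sum_{h\in\Z}\Big|2\int_0^{1/2}f(x)e(-hx)\dd x\Big|^4 .
\end{equation}
For bounded $f\ne0$ the laws $\hat F$ and $\hat F_s$, $0<s\le1/2$, are therefore pairwise different.
\item If $f\neq0$ is continuous, then $\hat F_s$ has unbounded support.
\end{enumerate}
\end{theorem}

All moments can be computed. Let $\pi$ be a partition of $\{1,\dots,k\}$ into $|\pi|$ blocks, let $\pi(i)$ be the block containing $i$, and put $\pi(k+1)=\pi(1)$. The directed multigraph $G_\pi$ has the blocks as vertices, and its $i$th edge leads from $\pi(i)$ to $\pi(i+1)$. A \emph{flow} is a point $x\in\T^k$ for which inflow equals outflow at every vertex. The flows form a torus of dimension $d(\pi)=k+1-|\pi|$, which we equip with its Haar probability measure. Two edges are \emph{equivalent} if every flow takes the same value on both. Let
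\begin{itemize}
\item $\nu(\pi)\ge d(\pi)$ be the number of equivalence classes of edges,
\item $V(\pi)$ be the measure of the flows whose representative in $[0,1)^k$ is a real flow,
\item $I(\pi,f)$ be the mean of $f(x_1)\cdots f(x_k)$ over all flows.
\end{itemize}
The volumes $V(\pi)$ are the Vandermonde coefficients of \cite{RD}. Finally put
\[
\tau_s(\pi,f)=\begin{cases}I(\pi,f)&\text{if $\pi$ is non-crossing},\\ (1-s)\,s^{\nu(\pi)-d(\pi)}\,V(\pi)\,I(\pi,f)&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{complex}
For every $s\in(0,1)$ there is a complex mixing white noise $(\Xi_t)$ such that, for every $(c_j)\in\ell^2(\Z)$ and $X_t=\sum_jc_j\Xi_{t-j}$, the ESD of $p^{-1}\X\X^*$ converges almost surely under \eqref{npy} to a non-random law. If $f$ is bounded, this law is determined by its moments, and the $k$th moment is
\begin{equation}\label{moments}
\sum_\pi y^{d(\pi)}\tau_s(\pi,f).
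\end{equation}
For bounded $f$ the law $\hat F_s$ of Theorem~\ref{main} is likewise determined by its moments
\begin{equation}\label{realmoments}
\sum_\pi y^{d(\pi)}\,2^{-k}\sum_{\pi'}\tau_s(\pi',f_+),\qquad f_+=2f\1_{(0,1/2)} .
\end{equation}
The inner sum runs over those of the $2^k$ reorientations of $G_\pi$ that have equal in- and out-degrees, each written as $G_{\pi'}$ by means of an Euler circuit.
\end{theorem}

\begin{remark}
The non-crossing terms of \eqref{moments} add up to the $k$th moment of $\hat F$. The other terms arise as follows. At every large sample size, a proportion of about $1-s$ of the rows consists of modulated repetitions of a long word. The period is random and has many possible values, so no fixed lag detects it. Still, two independent rows are strongly correlated with probability of order $1/n$.
\end{remark}

\begin{remark}
We prove no moment of $Z_t$ beyond the second, and no rate of mixing. For unbounded $f$ we prove only that the LSD exists. By \cite{MPe} the noise $Z$ is not regular. According to the preprint \cite{OA2}, mixing implies mixing of all orders; we do not use this.
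\end{remark}

\begin{remark}
Several tools are borrowed. Random spacers are due to Ornstein \cite{Orn}. Cocycles built from flat polynomials are a known route to Lebesgue spectrum \cite{Gue}; see \cite{OA1} for a recent construction of simple Lebesgue spectrum, which we do not need. Chirps and their interleavings are classical \cite{Lit,Pop}. Lemma~\ref{graph} is in the spirit of \cite{MS}, and Lemma~\ref{flow}\,i) is a case of the generalized von Neumann inequality \cite{GT}. The main new element is a construction in which periodic components are continually created and absorbed, so that their total mass is the same at all scales while the spectrum stays flat.
\end{remark}

Section~\ref{proofs} contains the proofs, and Section~\ref{examples} evaluates the formulas for some standard models.

\section{Proofs}\label{proofs}

We fix $s$, on which all constants may depend. For a random vector $a$ let $\|a\|=(\EE|a|^2)^{1/2}$ and
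\[
t_\pi(a)=n^{|\pi|-1}\,\EE\prod_{i=1}^ka_{\pi(i)}^*a_{\pi(i+1)},
\]
where the $a_B$, $B\in\pi$, are independent copies of $a$. Call $a$ \emph{$C$-admissible} if $|a|\le C$ and $n\EE aa^*\le CI$.

The \emph{window} of a stationary ergodic process with spectral density at most $C$ is the vector $n^{-1/2}(X_1,\dots,X_n)^T$, replaced by $0$ if its norm exceeds $C+1$. It is $(C+1)$-admissible. By the ergodic theorem, the replacement has probability $o(1)$ and changes the vector by $o(1)$ in $L^2$. We write $\psi\Xi$ for the process $\Xi$ filtered with the transfer function $\psi=\sum_jc_je(j\,\cdot)$. Both theorems will be deduced from the following one.

\begin{theorem}\label{key}
There is a complex mixing white noise $\Xi$, whose law is invariant under multiplication by unimodular constants, such that for every bounded measurable $\psi$ and every $\pi$ the windows $a$ of $\psi\Xi$ satisfy $t_\pi(a)\to\tau_s(\pi,|\psi|^2)$.
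\end{theorem}

\subsection{Sums over graphs}

\begin{lemma}\label{graph}
Let $a,a'$ be $C$-admissible vectors on one probability space. The following bounds hold with implied constants depending only on $C$ and $k$.
\begin{enumerate}[i)]
\item $|t_\pi(a)-t_\pi(a')|\lesssim\|a-a'\|(\|a\|+\|a'\|)$.
\item If $\pi$ is crossing, then $|t_\pi(a)|\lesssim\kappa(a)^{1/2}$, where $\kappa(a)=\sup_{|v|=1}n\EE|v^*a|^4$.
\item Let the events $\Omega_j$ partition the space, and let $\Pi_j$ be mutually orthogonal projections with $\sum_j\|(a-\Pi_ja)\1_{\Omega_j}\|^2\le\eps^2$. Then $|t_\pi(a)-\sum_jt_\pi(a\1_{\Omega_j})|\lesssim\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take admissible vectors $a^1,b^1,\dots,a^k,b^k$ and independent sample points $\omega_B$, $B\in\pi$, and put
\[
M=n^{|\pi|}\,\EE\prod_{i=1}^ka^i(\omega_{\pi(i)})\,b^i(\omega_{\pi(i)})^* .
\]
We claim that
\begin{equation}\label{bilinear}
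|v^*Mv'|\lesssim\big(n\EE|v^*a^1|^2\big)^{1/2}\big(n\EE|v'^*b^k|^2\big)^{1/2},
\end{equation}
with an additional factor $\kappa^{1/2}$ if $\pi$ is crossing. Here $\kappa\lesssim1$ is the largest of the $\kappa(a^i)$ and $\kappa(b^i)$. For a single block this is the Cauchy--Schwarz inequality. We use induction on $k$.

Suppose that a proper subinterval $J$ of $\{1,\dots,k\}$ is a union of blocks. By induction, the matrix $M_J$ formed from the factors in $J$ has bounded norm. If $J$ contains $1$ or $k$, then $M$ is the product of $M_J$ and $M_{J^c}$. Otherwise we absorb $M_J$, divided by its norm, into the next vector $a^i$. In both cases the claim follows, since a crossing of $\pi$ lies within $J$ or within $J^c$.

Suppose there is no such $J$ and $|\pi|\ge2$. Every cut of $G_\pi$ has an even number of edges, and a cut with two edges would produce such a $J$. So a partition of the vertices into $l\ge2$ parts is crossed by at least $2l$ edges. Delete the $k$th edge and one other edge $e_0$ that is not a loop. At least $2(l-1)$ crossing edges remain, and by the theorem of Tutte and Nash-Williams \cite{NW} this condition yields two edge-disjoint spanning trees $\mathcal T_1,\mathcal T_2$.

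Let $K_e$ be the inner product belonging to the edge $e<k$. All $K_e$ are bounded, so
\[
|v^*Mv'|^2\lesssim n^{2|\pi|}\;\EE\Big[|v^*a^1|^2|K_{e_0}|^2\prod_{e\in\mathcal T_1}|K_e|^2\Big]\;\EE\Big[|v'^*b^k|^2\prod_{e\in\mathcal T_2}|K_e|^2\Big].
\]
Root the trees at $\pi(1)$ and $\pi(k)$, and integrate from the leaves inwards. Each vertex other than the root contributes $O(1/n)$. The first endpoint of $e_0$ that is integrated contributes $O(\kappa/n)$, by Cauchy--Schwarz. This proves the claim.

By \eqref{bilinear}, $M=Q^{1/2}NQ'^{1/2}$, where $Q=n\EE a^1a^{1*}$, $Q'=n\EE b^kb^{k*}$ and $N$ has bounded norm. Hence $n^{-1}|\tr M|\lesssim\|a^1\|\|b^k\|$, again with the factor $\kappa^{1/2}$ for crossing $\pi$. This gives ii). For i), replace $a$ by $a'$ in one of the $2k$ places at a time, and rotate the trace so that $a-a'$ comes first or last. For iii), the vector $a'=\sum_j\Pi_ja\1_{\Omega_j}$ is admissible, and $t_\pi(a')=\sum_jt_\pi(a'\1_{\Omega_j})$ because $G_\pi$ is connected. Apply i) to $a,a'$ and to each pair $a\1_{\Omega_j},a'\1_{\Omega_j}$, and sum using Cauchy--Schwarz.
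\end{proof}

\begin{lemma}\label{noncrossing}
If $\pi$ is non-crossing, the windows of a stationary ergodic process with bounded spectral density $f$ satisfy $t_\pi(a)\to I(\pi,f)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the $n\times n$ autocovariance matrix. In the norm $n^{-1/2}\|\cdot\|_{\mathrm{HS}}$, the power $\Gamma^r$ is approximated by banded Toeplitz matrices whose symbols approximate $f^r$. Since $\EE|a^*Aa|\lesssim n^{-1/2}\|A\|_{\mathrm{HS}}$, the ergodic theorem gives $a^*\Gamma^ra\to\int f^{r+1}$ in $L^1$. Therefore
\[
n\EE\Big[aa^*\prod_la^*\Gamma^{r_l}a\Big]=\Gamma\prod_l\int f^{r_l+1}
\]
up to a matrix of bounded norm and of trace norm $o(n)$. A non-crossing partition has a block that is an interval. Integrate out such blocks one at a time in the matrix $M$ above, and finally use $n^{-1}\tr\Gamma^r\to\int f^r$. The graph $G_\pi$ is a cactus, and we obtain a factor $\int f^r$ for each of its cycles, $r$ being the length. This product is $I(\pi,f)$, because a random flow on a cactus takes independent uniform values on the cycles.
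\end{proof}

For $D\subset\T$ let $\Pi_D$ be the projection of $\C^n$ onto the span of the vectors $(e(-bt/n))_t$ with $b/n\in D$, $b\in\Z$. Let $v_x=n^{-1/2}(e(-xt))_{t\le n}$. If $\T$ is partitioned into unions of arcs with $o(n)$ endpoints in total, and $D(x)$ is the part containing $x$, then the decay of the Fej\'er kernel gives
\begin{equation}\label{fejer}
\int_\T|v_x-\Pi_{D(x)}v_x|^2\dd x\to0 .
\end{equation}

\begin{lemma}\label{flow}
\begin{enumerate}[i)]
\item Choose one edge $e$ from each equivalence class, and let $\Phi_e$ be functions on $q^{-1}\Z/\Z$ bounded by $C$. The mean of $\prod_e\Phi_e(x_e)$ over the flows with values in $q^{-1}\Z/\Z$ has modulus at most $C^{\nu(\pi)-1}\min_e\sup|\hat\Phi_e|$. Fourier coefficients refer to the uniform probability measure.
\item Let $N$ and $1/\delta$ be integers with $\delta N\to\infty$, define $v_\beta\in\C^N$ as above, and let the $\beta_B$ be independent and uniform on $[0,\delta)$. Then $\EE\prod_iv_{\beta_{\pi(i)}}^*v_{\beta_{\pi(i+1)}}=(\delta N)^{1-|\pi|}(V(\pi)+o(1))$.
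\end{enumerate}
\end{lemma}

\begin{proof}
i) Contract the edges that were not chosen. A uniform flow restricts to a uniform flow of the new graph. This graph has no cut with two edges, as they would be equivalent, so all its cuts have at least four. If $e$ is a loop, then $x_e$ is independent of the other values and the bound is clear. Otherwise Menger's theorem gives two cycles through $e$ with no other common edge. Add independent uniform amounts $b,b'$ of flow along them. For a fixed initial flow the product becomes $\Phi_e(x_e+b+b')\Psi(b)\Psi'(b')$, whose mean is at most $\sup|\hat\Phi_e|\,\|\Psi\|_2\|\Psi'\|_2$ by Parseval's identity.

ii) Use $N$ in place of $n$, and let $\beta$ be uniform on $\T$. Then $v_\beta$ is admissible, and $t_\pi(v_\beta)$ is $N^{-d(\pi)}$ times the number of integer flows in $\{0,\dots,N-1\}^k$. This tends to $V(\pi)$. Split $\T$ into $1/\delta$ equal arcs. By \eqref{fejer} and Lemma~\ref{graph}\,iii) their contributions add up to $V(\pi)+o(1)$, and by translation invariance they are equal.
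\end{proof}

\subsection{The construction}
The construction proceeds in steps $u=u_0,u_0+1,\dots$, where $u_0$ is large. Step $u$ uses the parameters
\[
K_u=\lfloor u^{1/4}\rfloor,\qquad\delta_u=K_u^{-2},\qquad R_u=K_u^2u^{80},
\]
whose index we sometimes drop. It also uses a smooth $\varphi:\R\to[0,1]$ that is supported in $(0,1)$, equals $1$ on $[u^{-5},1-u^{-5}]$, has total variation $2$, and satisfies $\|\varphi^{(4)}\|_1\lesssim u^{15}$. The \emph{chirp} of length $M$ for the arc $[\alpha,\alpha+\ell)$ is the sequence
\[
c(m)=\varphi(m/M)\,e\big(-\alpha m-\ell m^2/(2M)\big),\qquad m\ge0 .
\]
We call its two factors the \emph{taper} and the \emph{phase}.

\begin{lemma}\label{chirp}
Let $\ell\le1/2$ and $|x-\alpha-\ell/2|\le1/2$. For a unimodular function $\chi$,
\[
\sqrt{\ell/M}\sum_mc(m)e(mx)=\chi(x)\,\varphi\big((x-\alpha)/\ell\big)+O\big(u^{15}(M\ell)^{-1/2}\big).
\]
\end{lemma}

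\begin{proof}
On $[0,M]$ the derivative of $(x-\alpha)m-\ell m^2/(2M)$ is monotone and at most $3/4$ in modulus. By van der Corput's lemma \cite[Lemma~4.8]{Tit} and partial summation, the sum differs from the corresponding integral by $O(1)$. Put $\xi=(x-\alpha)/\ell$. By Fresnel's formula the integral is a unimodular multiple of
\[
\sqrt{M/\ell}\int\hat\varphi(\eta)\,e\big(\eta\xi+\eta^2/(2M\ell)\big)\dd\eta .
\]
Finally, $\int\eta^2|\hat\varphi(\eta)|\dd\eta\lesssim u^{15}$.
\end{proof}

\subsubsection*{Patterns}
A \emph{pattern} is a finite sequence of coefficients together with a partition of its index set into \emph{cells}. For an arc $J$ and an integer $r$, the pattern $\mathcal B(r,J)$ has length $|J|R$, and its cells are the residue classes modulo $r$. We divide $J$ into $r$ equal arcs $J_1,\dots,J_r$ and write along the $b$th class the chirp of length $\lfloor|J|R/r\rfloor$ for $J_b$. The \emph{band} of this cell is $\{x:rx\in J_b\}$. We use two kinds of patterns.
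\begin{itemize}
\item The \emph{flat pattern} is $\mathcal B(u^9,\T)$. It has length $R$, and its bands partition $\T$.
\item For a prime $r\in[K,2K]$, the \emph{notch pattern} $\mathcal N_r$ consists of $\mathcal B(r,[r\delta,1))$ followed by the \emph{fillers} $\mathcal B(1,[b/r,b/r+\delta))$, $1\le b<r$. It has length $(1-\delta)R$, and its bands partition $[\delta,1)$. The fillers occupy a proportion $O(1/K)$ of it.
\end{itemize}
So all notch patterns leave the same arc $[0,\delta)$ free, but outside the fillers two indices in one cell differ by a multiple of $r$.

\subsubsection*{Columns}
We use cutting and stacking. A column is a finite sequence of disjoint intervals of equal width, its \emph{levels}, and a \emph{fibre} consists of corresponding points in all levels. At time $u$ there is a \emph{main column} $W_u$ of prime height $q_u$, width $1/\Lambda_u$ and mass $s_u=q_u/\Lambda_u$. There are also \emph{waiting columns} $P_j$, $u_-\le j<u$. At time $u_0$ nothing waits and $q_{u_0}\ge u_0^8$. We set $\Lambda_{u+1}=R_u\Lambda_u$. Step $u$ has three parts.
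\begin{enumerate}
\item Cut off a proportion $\delta_u$ of the width of $W_u$. After a rearrangement described below, this is the new waiting column $P_u$. Cut the rest into $(1-\delta_u)R_u$ copies and stack them.
\item As long as the main column has less than $s$ times the total mass present at time $u$, \emph{recall} the oldest waiting column $P_j$. That is, cut it into $M_j=\delta_j\Lambda_u/\Lambda_j$ copies and stack these to form the \emph{block} $B_j$. Add $j$ \emph{spare levels} on top, cut the result into $R_u$ copies, and put them on the main column.
\item Add \emph{padding levels} until the height is prime.
\end{enumerate}
For large $x$ there is a prime in $[x,x+x^{2/3}]$ \cite{Ing}. Hence step $u$ adds a relative mass of at most $u^{-2}$. The union $\Omega$ of all levels has finite measure, and we rescale the widths so that it has measure one.

The rule keeps $s_u$ bounded below, and $P_j$ has mass $\delta_js_j$. So at most $O(\sqrt u)$ columns wait at time $u$, and $O(1)$ are recalled in each step. For large $u_0$ no column is recalled in the step that creates it. Since $\sum\delta_u=\infty$, every column is recalled eventually, and a recall overshoots the threshold by $o(1)$. Thus
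\begin{equation}\label{basic}
s_u\to s,\qquad u-u_-=O(\sqrt u),\qquad q_{u+1}\sim R_uq_u,\qquad\log q_u\asymp u\log u .
\end{equation}
Note that all heights, widths and recall times are deterministic.

\subsubsection*{Cells and coefficients}
The levels of $W_u$, other than spare and padding levels, are partitioned into cells. At time $u_0$ the cells are singletons. In step $u$ we assign a prime $r(C)\in[K,2K]$ to each cell $C$, greedily, so that each prime receives $o(q_u)$ levels.

In part (1), the successive copies of $C$ receive the coefficients of $\mathcal N_{r(C)}$, and the copies belonging to one cell of this pattern form a new cell. Within $B_j$, the copies of $P_j$ receive the coefficients of the chirp of length $M_j$ for $[0,\delta_j)$, with the taper of step $j$. All levels of $P_j$ count as ordinary levels of $B_j$. In part (2), the copies of $B_j$ receive the coefficients of the flat pattern, which also groups them into new cells. By induction,
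\begin{equation}\label{small}
\text{every cell of $W_u$ has at most $u^{-8}q_u$ levels,}
\end{equation}
and this makes the greedy assignment possible.

When $P_u$ is cut off, each cell $C$ of $W_u$ receives a coefficient $\zeta_{u,C}$, uniform on the unit circle, and a shift $\sigma_{u,C}$. If $C$ consists of copies of $B_j$, the shift is uniform on $\{0,\dots,j-1\}$, and in $P_u$ we move $\sigma_{u,C}$ spare levels from above each of these copies to below it. For descendants of the initial cells the shift is zero. All these variables are independent, and they affect only $P_u$. They are parameters of the construction, and in the end we fix one outcome.

\subsubsection*{The transformation}
Let $T$ map each level of each $P_u$, except the top one, onto the next. This is consistent, because $P_u$ is never rearranged again. As $\sum\delta_u=\infty$, almost every point lies in infinitely many $P_u$. Hence $T$ is an invertible measure-preserving transformation of $\Omega$, and the levels of the $P_u$ generate the $\sigma$-algebra.

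The fibres of the $P_i$ are orbit segments, and any two are nested or disjoint. Taking the maximal ones among $U\le i\le U'$, with $U'$ large, gives:
\begin{equation}\label{cover}
\parbox{0.8\textwidth}{for each $U$, all of $\Omega$ except a set of arbitrarily small measure is a disjoint union of fibres of columns $P_i$ with $i\ge U$.}
\end{equation}
Let $\Theta_i(t)$ be the product of the phases of all coefficients, including the $\zeta$'s, that level $t$ of $P_i$ has received up to the creation of $P_i$. For $\omega$ in that level and $|z|=1$ put
\[
S(\omega,z)=\big(T\omega,\;z\,\Theta_i(t+1)/\Theta_i(t)\big),\qquad t<q_i-1 .
\]
This does not depend on $i$, and $S$ preserves the product measure.

\begin{lemma}\label{average}
Suppose that complex numbers $\mu_u$, $u\ge v_-$, satisfy
\[
s_{u+1}\mu_{u+1}=(1-\delta_u)s_u\mu_u+\sum_{j\text{ recalled in step }u}\delta_js_j\mu_j+\rho_u\qquad(u\ge v),
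\]
with $\sum|\rho_u|<\infty$. Then $\mu_u$ converges, and $|\mu_u|\le\max_{v_-\le j\le v}|\mu_j|+O(\sum|\rho_u|)$. If $\rho_u=0$ for all $u$, the initial values are non-negative, and $\mu_v=1$, then $\mu_u\ge c$ for $u\ge v$, with $c>0$ independent of $v$.
\end{lemma}

\begin{proof}
After division by $s_{u+1}$ the weights on the right are non-negative and their sum lies in $[1-O(u^{-2}),1]$. This gives the upper bound. The weight of $\mu_u$ is $1-O(\delta_u)$.

Put $v_0=v$ and $v_{l+1}=v_l+\lceil C\sqrt{v_l}\rceil$, with $C$ so large that $(v_{l+1})_-\ge v_l$. Up to errors that are summable in $l$, each $\mu_u$ with $v_l\le u\le v_{l+1}$ is a convex combination of the $\mu_j$ with $(v_l)_-\le j\le v_l$. The weight of $\mu_{v_l}$ in it is at least $\prod(1-O(\delta_u))\ge c'>0$. So the diameter of $\{\mu_u:v_l\le u\le v_{l+1}\}$ contracts by the factor $1-c'$ with each $l$, up to summable errors. The diameters are therefore summable, and $\mu_u$ converges. In the last assertion, $\mu_u\ge c'$ on $[v_0,v_1]$, and afterwards we lose at most the factor $\prod(1-O(u^{-2}))$.
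\end{proof}

Apply the lemma to the proportion $\mu_i$ of levels of $P_i$ that lie in a given set. Uniformly in $i\ge u$, we find that
\begin{equation}\label{proportions}
\parbox{0.8\textwidth}{this proportion is at least $c$ for the set $W_u$; it is $O(\delta_l)$ for a single $P_l$ with $l<i$; and it is $o(1)$, as $u\to\infty$, for the levels added from step $u$ on.}
\end{equation}
In the last two cases the set enters through the terms $\rho_u$.

\begin{lemma}\label{mixing}
For almost every choice of the $\zeta_{u,C}$ and $\sigma_{u,C}$, the map $S$ is mixing.
\end{lemma}

\begin{proof}
Let $G$ be the indicator of a level of some $P_j$. By Lemma~\ref{average}, its mean over a fibre of $P_i$ converges as $i\to\infty$. By \eqref{cover}, $G$ is then uncorrelated with every bounded $T$-invariant function. So $T$ is ergodic.

Fix $\lambda\in\Z$. If $\lambda\ne0$, let $F$ be another level indicator. If $\lambda=0$, let $F$ be the difference of the indicators of two consecutive levels of some $P_j$. By ergodicity, these coboundaries span a dense set of mean-zero functions. Different powers of $z$ remain orthogonal under $S$, so it suffices to prove that the correlations of $Fz^\lambda$ and $Gz^\lambda$ tend to zero. There are countably many such pairs.

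For large $i$, let $F_i(t)$ be the value of $F$ on level $t$ of $P_i$ times $\Theta_i(t)^\lambda$, and zero for $t\notin[0,q_i)$. Define $G_i$ likewise, and put
\[
\mathcal C_i(h)=\frac1{q_i}\sum_tF_i(t)\overline{G_i(t+h)},\qquad\alpha=\limsup_{|h|\to\infty}\,\sup_i|\mathcal C_i(h)| .
\]
By \eqref{cover} it is enough to show that $\alpha=0$.

Given $h$, choose $u$ with $q_u\le|h|<q_{u+1}$. For $l\ge u$, call a level or cell of $W_l$ \emph{old} if it has stayed in the main column since time $u$. The old levels form complete copies of $W_u$; let $o_l$ be their number. Let $\Sigma_l(h)$ be the sum of $F_l(t)\overline{G_l(t+h)}$ over the old levels $t$ of $P_l$. We claim that almost surely
\begin{equation}\label{oldsum}
|\Sigma_l(h)|\le o(1)\,o_l+l^{-2}q_l\qquad\text{as $|h|\to\infty$, uniformly in $l\ge u$.}
\end{equation}
We have $F_l=\sum_C\zeta_{l,C}^\lambda F_C(\cdot-\sigma_{l,C})$, where $F_C$ is supported on the cell $C$ and depends only on earlier steps. The same holds for $G_l$.

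First we count the pairs of levels at distance $|h|$ in one old cell. In $W_{u+1}$, such a pair lies in copies of $W_u$ whose indices differ by $\lfloor|h|/q_u\rfloor$ or by one more. Unless the pair belongs to a filler, $r(C)$ must divide one of these two positive integers. They are below $K^{400}$, so at most $800$ of our primes qualify, and these carry a proportion $o(1)$ of the levels. In $W_{u+2}$, a pair can also lie in adjacent copies of $W_{u+1}$, but then it belongs to a filler. Finally, at most $|h|=o(q_{u+2})$ pairs leave a given copy of $W_{u+2}$. Altogether there are $o(o_l)$ pairs.

Next we take the conditional expectation of the terms with two different cells, given the earlier steps. It vanishes if $\lambda\neq0$. If $\lambda=0$, the sums of $F_C$ over intervals are bounded by one, so $|\EE F_C(t-\sigma_{l,C})|\le1/j$ when $C$ consists of copies of $B_j$. The proportion of $W_u$ taken up by the cells and spare levels stemming from any fixed $B_j$ tends to zero, being $O(\prod(1-\delta_v))$. So the expectation is $o(o_l)$.

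Changing $(\zeta_{l,C},\sigma_{l,C})$ changes $\Sigma_l(h)$ by at most $4|C|$. By \eqref{small} and the bounded differences inequality \cite{McD}, a deviation of $l^{-2}q_l$ from the conditional mean has probability at most $4\exp(-cl^4)$. Only $\exp(O(l\log l))$ lags give a non-empty sum. The Borel--Cantelli lemma proves \eqref{oldsum}.

Now let $i>u$, and sort the levels of $P_i$ by where they were at time $u$. By \eqref{proportions}, we may neglect levels added later, and the copies of any bounded number of columns $P_l$ with $u_-\le l<i$.

A level that was in $W_u$ is an old level of exactly one copy of some $P_l$, $u\le l\le i$. We neglect $l\in\{u,u+1\}$ unless $l=i$. By \eqref{oldsum} these levels contribute at most
\[
o(1)+\sum_{l\ge u}l^{-2}+\sum_{l\ge u+2}|h|/q_l=o(1)
\]
to $|\mathcal C_i(h)|$. The last sum accounts for pairs that leave their copy of $P_l$. If $i=u+1$, all other levels are negligible. Hence
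\begin{equation}\label{longlag}
\sup_{|h|\ge q_i/2}|\mathcal C_i(h)|\to0\qquad(i\to\infty).
\end{equation}

The remaining levels make up a proportion at most $1-c$, and lie in copies of blocks $B_j$ with $u_-\le j<u$. We neglect the blocks recalled in steps $u$ and $u+1$. The others have height $\gtrsim\delta_uq_{u+2}$, so only a proportion $o(1)$ of the pairs leaves a block. Within a block the mean correlation is at most $|\mathcal C_j(h')|+|\mathcal C_j(h'')|$, where $h'\equiv h''\equiv h\bmod q_j$ and $|h'|\le q_j/2\le|h''|$. The second term is $o(1)$ by \eqref{longlag}. The first is at most $\alpha+\eps$ unless $|h'|\le h_0$, where $h_0$ depends only on $\eps$.

By \eqref{basic}, the product of two of the primes $q_j$ exceeds $|h|+h_0$. So each of the non-zero integers $h-h'$, $|h'|\le h_0$, is divisible by at most one of them. Thus at most $2h_0+1$ blocks are exceptional, and we neglect them. We obtain $\alpha\le(1-c)(\alpha+\eps)$ for every $\eps>0$, and so $\alpha=0$.
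\end{proof}

\subsection{The white noise}
Frequencies will move between the columns in the same way as mass. Put $A_{u_0}=\T$ and
\[
E_u=\{x:q_ux\in[0,\delta_u)\},\qquad D_u=A_u\cap E_u,\qquad A_{u+1}=(A_u\setminus D_u)\cup\bigcup_{j\text{ recalled in step }u}D_j .
\]
The sets $A_u$ and $D_j$, $u_-\le j<u$, partition $\T$ and have $O(q_{u-1})$ endpoints in total.

\begin{lemma}\label{sets}
$\sup_{h\in\Z}\big|\int(\1_{A_u}-s)e(hx)\dd x\big|\to0$ as $u\to\infty$.
\end{lemma}

\begin{proof}
Let $\mu_u=s_u^{-1}\int_{A_u}e(hx)\dd x$ and $\Delta_u=\int_{A_u}(\1_{E_u}-\delta_u)e(hx)\dd x$, so that $\int_{D_u}e(hx)\dd x=\delta_us_u\mu_u+\Delta_u$. The trivial bound and integration by parts, in either direction, give
\[
|\Delta_u|\lesssim\min\big(\delta_u,\;(|h|+q_{u-1})/q_u,\;q_u/|h|\big).
\]
Hence $\sum_u|\Delta_u|$ is finite, and tends to zero as $|h|\to\infty$. Lemma~\ref{average} applies with $v=u_0$ and $\sum|\rho_u|\le2\sum|\Delta_u|$. As $\mu_{u_0}=0$ for $h\ne0$, we get $\sup_u|\mu_u|\to0$ as $|h|\to\infty$. For fixed $h$ the sequence $\mu_u$ converges. Adding the integrals of $e(hx)$ over the parts of the partition shows that its limit is $\int_\T e(hx)\dd x$.
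\end{proof}

The \emph{pieces} at time $u$ are the cells of $W_u$ and the future blocks $B_j$ of the waiting columns. A \emph{seed} at time $v$ assigns to each piece a \emph{word}, that is, a finitely supported sequence $w$. We write $\hat w(x)=\sum_tw(t)e(tx)$.

Words are propagated along the construction. The word of a copy is translated to the position of the copy and multiplied by its coefficient, and the words of the copies that form a new piece are added. In particular $P_i$ gets the word
\[
w_i=\sum_C\zeta_{i,C}\,w_C(\cdot-\sigma_{i,C}).
\]
For a fixed seed, all words are supported within a bounded distance of their pieces, and $\sum_C|w_C(\cdot-\sigma_{i,C})|$ is uniformly bounded.

Suppose that $\omega$ lies in level $t$ of $P_i$, further than this distance from the ends. When we pass to the next $P_{i'}$ containing $\omega$, the number $w_i(t)/\Theta_i(t)$ is only multiplied by tapers. By Borel--Cantelli it is eventually constant for almost every $\omega$. Let $Y(\omega,z)$ be $z$ times its limit, and put $Y_t=Y\circ S^t$. This process is bounded. Along a fibre of $P_i$ or $B_i$, away from the ends, it reads $\theta$ times the corresponding word, where $|\theta|\le1$. Moreover $|\theta|=1$ for all $i\ge U$, outside a set whose measure tends to zero as $U\to\infty$.

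Let $g^{(u)}(x)$ be the vector of the $\hat w(x)$ over the pieces at time $u$, each multiplied by the square root of the width of its piece. Then
\[
g^{(u+1)}(x)=H_u(x)g^{(u)}(x),\qquad|\hat w_i(x)|\le\Lambda_i^{1/2}\,|g^{(i)}(x)|_1,
\]
where $|\cdot|_1$ is the $\ell^1$-norm. The matrix $H_u$ acts as the identity on the blocks that continue to wait. Up to unimodular factors, its other entries are as follows.
\begin{itemize}
\item The column of a cell $C$ contains, for each cell of $\mathcal N_{r(C)}$, the polynomial with the coefficients in that cell, evaluated at $q_ux$ and divided by $\sqrt R$. It also contains the chirp polynomial of $B_u$ at $q_ux$, multiplied by $\sqrt{\delta_u/M_u}$.
\item The column of a recalled block contains the cell polynomials of the flat pattern, evaluated at a positive integer multiple of $x$ and divided by $\sqrt R$.
\end{itemize}
In each column the bands partition $\T$.

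By Lemma~\ref{chirp}, each of these entries is a unimodular function times a taper supported on its band, with errors adding up to $O(u^{-7})$ in each column. Let $H_u^\circ$ be the matrix obtained by dropping the errors and replacing each taper by the indicator of its band. Every column of $H^\circ_u(x)$ has exactly one non-zero entry, and it is unimodular. Tapers and indicators differ on a set of measure $O(u^{-5})$ for each of the $O(K)$ patterns in use. Therefore
\begin{equation}\label{transfer}
\sup_x\|H_u(x)\|_{1\to1}\le1+u^{-2},\qquad\int\|H_u(x)-H_u^\circ(x)\|_{1\to1}^2\dd x\le u^{-4}.
\end{equation}

Let $g^\circ_{u_0}$ be a constant coordinate vector and $g_{u+1}^\circ=H_u^\circ g_u^\circ$. Then $g^\circ_u(x)$ has exactly one non-zero entry, and it is unimodular. That entry belongs to a cell if $x\in A_u$, and to $B_j$ if $x\in D_j$. We write $\|g\|=(\int|g(x)|_1^2\dd x)^{1/2}$.

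\begin{lemma}\label{noise}
There is a white noise $\Xi_t=\Xi_0\circ S^t$, with $\Xi_0(\omega,z)$ linear in $z$, that has the following property. Let $\psi$ be a trigonometric polynomial, $f=|\psi|^2$ and $0<\eps<1$. If $v$ is large, and the seed $g^{(v)}$ is a Fej\'er mean of $\psi g_v^\circ$ of high enough order, then
\begin{enumerate}[i)]
\item $|g^{(u)}(x)|_1\le C$ for all $x$, and $\|g^{(u)}-\psi g_u^\circ\|\le\eps$, for all $u\ge v$;
\item $Y$ has a spectral density bounded by $C$, and $\|Y_0-(\psi\Xi)_0\|\le C\eps$;
\item the Fourier coefficients of $q_i^{-1}|\hat w_i|^2-f$ are at most $C\eps+o(1)$ in modulus, uniformly, as $i\to\infty$.
\end{enumerate}
The constant $C$ depends on $\psi$ but not on $\eps$.
\end{lemma}

\begin{proof}
Fej\'er means satisfy $|g^{(v)}(x)|_1\le\sup|\psi|$ and converge in $\|\cdot\|$. So i) follows from \eqref{transfer}. It implies that $\Lambda_i^{-1/2}|\hat w_i|$ is within $\eps$ of $|\psi|\1_{A_i}$ in $L^2$. With Lemma~\ref{sets} and $s_i\to s$, this gives iii).

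For any seed, \eqref{cover} shows that the spectral measure of $Y$ is a weak limit of convex combinations of the measures $q_i^{-1}|\hat w_i|^2\dd x$ with $i\to\infty$. This gives the bound on the spectral density. It also gives $\|Y_0\|\lesssim\|g^{(v)}\|$, uniformly in $v$.

The linear map $g\mapsto Y[g]$ from seeds to functions thus extends to all $g$ with $\|g\|<\infty$, and $Y[g]=Y[H_vg]$. By \eqref{transfer}, $\|Y[g_v^\circ]-Y[g_{v+1}^\circ]\|\lesssim v^{-2}$. Let $\Xi_0$ be the limit of $Y[g_v^\circ]$. Multiplying a seed by $\psi$ filters the process with $\psi$, which proves the rest of ii). Finally take $\psi=1$. By iii), each autocovariance of $Y$ is within $C\eps$ of that of a white noise. As $\eps$ is arbitrary, $\Xi$ is a white noise.
\end{proof}

\subsection{The limit laws}

\begin{proof}[Proof of Theorem~\ref{key}]
The process $\Xi$ is mixing by Lemma~\ref{mixing}, and rotation invariant because it is linear in $z$. By Lemma~\ref{noncrossing} we may assume that $\pi$ is crossing. Each coordinate of a random flow is uniform, so $I(\pi,\cdot)$ is $L^1$-continuous on uniformly bounded sets. By Lemma~\ref{graph}\,i) we may therefore assume that $\psi$ is a trigonometric polynomial with coefficients in $\mathbb Q[\mathrm i]$. Only countably many seeds then occur in Lemma~\ref{noise}, and each depends only on the random choices before its time $v$.

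Fix $\eps$, take $Y$ from that lemma, and let $a$ be its window. It is admissible with a constant independent of $\eps$, and it is within $O(\eps)+o(1)$ of the window of $\psi\Xi$. It suffices to prove
\[
t_\pi(a)=\tau_s(\pi,f)+O(\sqrt\eps)+o(1).
\]
Here and below, constants that multiply $\eps$ or $\sqrt\eps$ do not depend on the seed.

Choose $u$ with $q_u\le n<q_{u+1}$. For $u_-\le j<u$ let $\Omega_j$ be the event $\omega\in P_j$, and let $\Omega_0$ be the complement of their union. The $O(1)$ columns recalled in steps $u$ and $u+1$ have mass $o(1)$. They contribute $o(1)$ to all sums below, and we ignore them. For the other $j$, the height of $B_j$ divided by $n$ tends to infinity, uniformly in $j$.

\smallskip
\emph{Step 1: the classes decouple.} Let $g_j$ be the entry of $g^{(u)}$ belonging to $B_j$. Summing over all positions in the block and using Parseval's identity gives
\[
\sum_j\|(a-\Pi_{D_j}a)\1_{\Omega_j}\|^2\le\sum_j\int|g_j(x)|^2\,|v_x-\Pi_{D_j}v_x|^2\dd x+o(1).
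\]
The integrals over the complements of the $D_j$ add up to at most $\eps^2$, by Lemma~\ref{noise}\,i). The integrals over the $D_j$ add up to $o(1)$, by \eqref{fejer}.

By \eqref{fejer} and Lemma~\ref{sets}, $\|a-\Pi_{A_u}a\|^2=(1-s)\int f+O(\eps)+o(1)$. By the ergodic theorem, $\|a\1_{\Omega_0^c}\|^2$ has the same value up to such errors. Since $\Pi_{A_u}a$ is small on $\Omega_0^c$, subtraction gives $\|(a-\Pi_{A_u}a)\1_{\Omega_0}\|^2=O(\eps)+o(1)$. Lemma~\ref{graph}\,iii) now yields
\begin{equation}\label{split}
t_\pi(a)=t_\pi(a\1_{\Omega_0})+\sum_jt_\pi(a\1_{\Omega_j})+O(\sqrt\eps)+o(1).
\end{equation}

\smallskip
\emph{Step 2: the main column contributes $o(1)$.} Let $w_l^{\mathrm{old}}$ be the part of $w_l$ that comes from the old cells, in the sense of the proof of Lemma~\ref{mixing}. Almost surely, for all large $u$,
\begin{equation}\label{incoherent}
\Big|\frac1n\sum_{b=1}^nw_l^{\mathrm{old}}(t+b)\,\overline{w_{l'}^{\mathrm{old}}(t'+b)}\Big|\le\frac1u
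\end{equation}
whenever $u\le l'<l\le2u$, $q_u\le n<q_{u+1}$ and $t,t'\in\Z$. To see this, condition on everything except the $\zeta_{l,C}$. The expression is linear in them. The moduli of its coefficients have a bounded sum, and each is $O(u^{-8})$ by \eqref{small}, because an interval of length $n$ meets $O(n/q_u)$ copies of $W_u$. Hoeffding's inequality bounds the probability of failure by $4\exp(-cu^6)$, and there are $\exp(O(u\log u))$ non-trivial cases. We now fix an outcome of the construction for which $S$ is mixing and \eqref{incoherent} holds eventually for each of our seeds.

For $\omega\in W_u$, let $l(\omega)$ be the first $l\ge u$ with $\omega\in P_l$. Remove from $\Omega_0$ the points outside $W_u$, those with $l(\omega)\notin[u+2,2u]$, and those whose orbit leaves their fibre of $W_{u+2}$ within $2n$ steps in either direction. Each such fibre is an orbit segment, so we have removed a set of measure $o(1)$.

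On the rest, $a$ is zero or a multiple of a window of $w_{l(\omega)}$. Only a proportion $O(\delta_u)$ of the levels of $W_{u+2}$ is not old. Removing another set of measure $o(1)$, we obtain a set $\Omega'_0$ on which replacing $w_l$ by $w_l^{\mathrm{old}}$ changes $a$ by $o(1)$, uniformly. By \eqref{incoherent}, the windows at points of $\Omega_0'$ with different $l$ have inner products $o(1)$, uniformly.

Let $|v|=1$ and $\eta>0$. Suppose that for $L$ different values of $l$ there is a point of $\Omega_0'$ with $|v^*a|>\eta$. Adding these windows with suitable phases gives $L^2\eta^2\le CL+o(L^2)$. So $L=O(\eta^{-2})$ for large $n$. For each $l$, Parseval's identity gives
\[
n\EE\big[|v^*a|^2;\ \Omega_0',\ l(\omega)=l\big]\le\delta_l\Lambda_l^{-1}\sup|\hat w_l|^2\lesssim\delta_u .
\]
Hence $\kappa(a\1_{\Omega_0'})\lesssim\eta^2+\delta_u\eta^{-2}$. As $\eta$ is arbitrary, Lemma~\ref{graph}\,i) and ii) give $t_\pi(a\1_{\Omega_0})\to0$.

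\smallskip
\emph{Step 3: the waiting columns.} Fix $j$ and write $q,\delta,M$ for $q_j,\delta_j,M_j$. Put $N=\lfloor n/q\rfloor$. Then $\delta N\to\infty$ and $N/M\to0$, uniformly in $j$. Let $w$ be the $q$-periodization of $w_j$.

Given $\Omega_j$, the position $m_0q+t_0$ of $\omega$ in $B_j$ is uniform, with $0\le m_0<M$ and $0\le t_0<q$. Apart from a set whose measure, summed over $j$, is $o(1)$, the window lies in the part of the block where the taper is one, and $|\theta|=1$. Then
\[
Y_t=\theta\,w(t_0+t)\,e\Big(-\frac{\delta\,(m_0+(t_0+t)/q)^2}{2M}\Big)+O(\delta),\qquad1\le t\le n .
\]
Put $\beta=\delta(m_0+\xi)/M$, where $\xi$ is an independent uniform variable on $[0,1)$. Then $\beta$ is uniform on $[0,\delta)$ and independent of $t_0$. Expanding the square gives
\[
Y_t=\theta'\,e\big(-\delta t^2/(2Mq^2)\big)\,w(t_0+t)\,e\big(-\beta\lceil t/q\rceil\big)+o(1),\qquad|\theta'|=1 .
\]
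The first two factors do not affect $t_\pi$. Without them, and without the last $n-Nq$ coordinates, the window is within $o(1)$ of $\mathbf w_{t_0}\otimes v_\beta$. Here $v_\beta\in\C^N$ and $\mathbf w_{t_0}=q^{-1/2}(w(t_0+t))_{t\le q}$. Let $a_j$ equal this tensor product on $\Omega_j$, and zero elsewhere.

The function $\Phi=q^{-1}|\hat w_j|^2$ on $q^{-1}\Z/\Z$ is bounded. So the two tensor factors have second moment matrices of norm $O(1/q)$ and $O(1/(\delta N))$. Since $\mathbb P(\Omega_j)=\delta s_j$, the vector $a_j$ is admissible. Lemma~\ref{graph}\,i) and Cauchy--Schwarz give $\sum_j|t_\pi(a\1_{\Omega_j})-t_\pi(a_j)|=o(1)$.

Let $\mathcal M_j$ be the mean of $\prod_i\Phi(x_i)$ over the flows with values in $q^{-1}\Z/\Z$. Expanding the inner products of the $\mathbf w_{t_0}$ in characters shows that the expectation of their product along $G_\pi$ is $q^{1-|\pi|}\mathcal M_j$. By independence and Lemma~\ref{flow}\,ii),
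\begin{equation}\label{oneclass}
t_\pi(a_j)=n^{|\pi|-1}(\delta s_j)^{|\pi|}(q\delta N)^{1-|\pi|}\big(V(\pi)+o(1)\big)\mathcal M_j=\delta s_j\big(s^{|\pi|-1}V(\pi)\mathcal M_j+o(1)\big).
\end{equation}

It remains to evaluate $\mathcal M_j$. Define $\eps_j\ge0$ by $\delta_j\eps_j^2=\int(|g_j|-|\psi|\1_{D_j})^2$. By Lemma~\ref{noise}\,i), $\sum_j\delta_j\eps_j^2\le\eps^2$. Since $\sum_j\delta_j$ is bounded, $\sum_j\delta_j\eps_j=O(\eps)$.

By Lemma~\ref{chirp}, $|g_j(x)|=\Lambda_j^{-1/2}|\hat w_j(x)|+o(1)$ when $qx\in[\delta/4,3\delta/4]$. So for some $\beta'$ in this interval, $\Lambda_j^{-1/2}|\hat w_j|$ is within $O(\eps_j)+o(1)$ of $|\psi|\1_{D_j}$ in root mean square over the points $(b+\beta')/q$, $b\in\Z$. By Parseval's identity, moving these points to $b/q$ costs $o(1)$. Hence
\[
\Phi=s^{-1}f\1_A+O(\eps_j)+o(1)\quad\text{in mean, for some $A\subset q^{-1}\Z/\Z$.}
\]
It follows that $\Phi^r=s^{1-r}f^{r-1}\Phi$, with an error of the same order, for $1\le r\le k$.

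Each Fourier coefficient of $\Phi-f$ on $q^{-1}\Z/\Z$ is a sum of at most three of the coefficients in Lemma~\ref{noise}\,iii). Since $f$ is a fixed trigonometric polynomial, all Fourier coefficients of $\Phi^r-s^{1-r}f^r$ are $O(\eps+\eps_j)+o(1)$. An equivalence class of $r$ edges contributes the factor $\Phi^r$ to $\mathcal M_j$. By Lemma~\ref{flow}\,i) we may replace these factors by $s^{1-r}f^r$, one at a time. For large $q$, the mean of $\prod f(x_i)$ over the discrete flows is $I(\pi,f)$. Thus
\[
\mathcal M_j=s^{\nu(\pi)-k}I(\pi,f)+O(\eps+\eps_j)+o(1).
\]
Insert this into \eqref{oneclass} and \eqref{split}. Since $\sum_j\delta_js_j\to1-s$ and $|\pi|-1-k=-d(\pi)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{complex}]
Changing one row of $\X$ changes the distribution function of the ESD by at most $1/p$. By the bounded differences inequality and Borel--Cantelli, it suffices to prove convergence of the expected ESD.

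Let $X=\psi\Xi$ with $f$ bounded. By the same rank bound, we may replace each row by $\sqrt n$ times its window $a$, as this alters $o(p)$ rows on average. Sort the terms of the trace by the partition formed by the row indices. The $k$th moment of the expected ESD becomes
\[
\sum_\pi\frac{p(p-1)\cdots(p-|\pi|+1)}{p^{k+1}}\,n^{d(\pi)}\,t_\pi(a),
\]
which tends to \eqref{moments} by Theorem~\ref{key}. This limit is at most $(Ck)^k$. So Carleman's condition holds, and the expected ESD converges.

Now put $\psi_+=\sqrt2\,\1_{(0,1/2)}$ and $Z=\sqrt2\operatorname{Re}(\psi_+\Xi)$. This process is mixing. By rotation invariance, its spectral density is $\frac12(\psi_+(x)^2+\psi_+(-x)^2)=1$. For a real filter with transfer function $\psi$ we have $X=\sqrt2\operatorname{Re}(\psi\psi_+\Xi)$ and $|\psi\psi_+|^2=f_+$.

Let $f$ be bounded, let $a$ be the window of $\psi\psi_+\Xi$, and put $a'=\Pi_{(0,1/2)}a$. By \eqref{fejer}, $\|a-a'\|\to0$. So the window of $X$ is within $o(1)$ of the admissible vector $(a'+\overline{a'})/\sqrt2$. The range of $\Pi_{(0,1/2)}$ is orthogonal to its complex conjugate. Hence the inner products of copies of this vector are the real parts of those of $a'$.

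Expanding the real parts produces $2^k$ terms, one for each reorientation of $G_\pi$. By rotation invariance a term vanishes unless in- and out-degrees agree, and then it equals $2^{-k}t_{\pi'}(a')$. This proves convergence, with the moments \eqref{realmoments}.

If $f$ is unbounded, replace $\psi$ by $\psi\1_{\{f\le L\}}$, in the real or the complex case. By the Hoffman--Wielandt inequality, this changes the expected distribution of the singular values of $p^{-1/2}\X$ by at most $(\frac np\int_{\{f>L\}}f)^{1/2}$ in the quadratic Wasserstein distance. Letting $L\to\infty$ completes the proof of Theorem~\ref{complex} and of Theorem~\ref{main}\,i).

For ii), Lemma~\ref{noncrossing} applies to the real process. So the non-crossing partitions contribute $\sum y^{d(\pi)}I(\pi,f)$, which is the $k$th moment of $\hat F$. For $k\le4$ the only crossing partition is $\{\{1,3\},\{2,4\}\}$. Its graph has four parallel edges, and
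\[
d=3,\qquad\nu=4,\qquad V=2/3,\qquad I(\pi,f_+)=\sum_h|\hat f_+(h)|^4 .
\]
Six of its sixteen reorientations have equal in- and out-degrees, and all six are isomorphic to $G_\pi$. This gives \eqref{fourth}.

For iii), let $k$ be even and let $\pi$ be a pairing. Cutting $\T^k$ into $L^k$ equal cubes and taking differences shows that the flows with all coordinates at distance less than $1/L$ from $0$ have measure at least $L^{-k}$. Constant vectors are flows, so $0$ may be replaced by any other centre. With centre $1/2$ and $L=4$ we get $V(\pi)\ge4^{-k}$, because the real excess at each vertex is then an integer of modulus less than one. With a centre in $(0,1/2)$ where $f>0$ we get $I(\pi,f_+)\ge c^k$. All terms of \eqref{realmoments} are non-negative, and there are $(k-1)!!$ pairings. So the $k$th moment is at least $c_1^k(k-1)!!$ for some $c_1>0$, and the support is unbounded.
\end{proof}

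\section{Illustrative examples}\label{examples}

\subsection{White noise}
For $f=1$ the series in \eqref{fourth} equals $1+\sum_{h\text{ odd}}(2/(\pi h))^4=4/3$. The first four moments of $\hat F_s$ are
\[
y,\qquad y+y^2,\qquad y+3y^2+y^3,\qquad y+6y^2+\Big(6+\frac{s(1-s)}3\Big)y^3+y^4 .
\]
The rows are independent, and each is uncorrelated and mixing. Nevertheless a positive proportion of the eigenvalues lies beyond the Marchenko--Pastur edge $(1+\sqrt y)^2$, and indeed beyond any fixed bound.

\subsection{ARMA and fractionally integrated ARMA processes}
A causal ARMA filter has a continuous spectral density, so all three parts of Theorem~\ref{main} apply. With the complex noise $\Xi$, the fourth moment exceeds the classical one by $\frac23s(1-s)y^3\sum_h|\gamma(h)|^4$. For real parameters, the last sum is
\[
(1+\vartheta^2)^4+2\vartheta^4\quad\text{if }X_t=\Xi_t+\vartheta\Xi_{t-1},\qquad\frac{1+\phi^4}{(1-\phi^4)(1-\phi^2)^4}\quad\text{if }X_t=\phi X_{t-1}+\Xi_t,\ |\phi|<1 .
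\]
Fractional integration of order $d$ multiplies $f$ by $|1-e(x)|^{-2d}$. For $-1/2<d<0$ the density is still continuous, and the whole theorem applies. For $0<d<1/2$, part i) gives the existence of the LSD.

\subsection{Piecewise constant spectral densities}
The classical law depends only on the distribution of the values of $f$. The laws \eqref{moments} also depend on where these values are taken. Let $\ell=1/20$, $f_1=\1_{[0,2\ell)}$ and $f_2=\1_{[0,\ell)\cup[1/4,1/4+\ell)}$. Both give the same solution of \eqref{classical}. But $\sum_h|\gamma(h)|^4=\int(f*f)^2$ equals $16\ell^3/3$ for $f_1$ and $4\ell^3$ for $f_2$. The two linear processes driven by $\Xi$ therefore have different LSDs.

\end{document}
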